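# Speculation and Delays in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for stochastic bandits and episodic reinforcement learning usually charge delayed feedback as an additive term, under assumptions on the algorithm or on the structure of the problem. We determine what delay can cost without such assumptions. Suppose that a class of $e^d$ environments can be learned from immediate feedback with regret $R(K)$, growing at least like $\sqrt K$. Suppose also that an episode has $b$ possible outcomes and that the expected delay is $\tau$. We show that the worst-case regret under delay is $mR(K/m)$ with $m=\min\{\tau,\sqrt{b\tau},d\}$, up to logarithmic factors and a lower-order term $d\tau$. Delay is therefore not additive in general. It can raise $\sqrt K$ regret to $\tau^{1/4}\sqrt K$ in a structured Bernoulli bandit, and to $\sqrt{\tau K}$ in a Markov decision process. The matching upper bounds come from meta-algorithms that run an arbitrary base algorithm on invented feedback. For tabular problems, we show that delay is additive for every base algorithm, up to a factor of six.

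## 1 Introduction

An algorithm for episodic reinforcement learning (RL) chooses each policy from the outcomes of earlier episodes. When those outcomes arrive late, as in clinical studies or distributed training, it must choose many policies without them.

The established picture, going back to Joulani et al. (2013), is that delay multiplies the regret in adversarial problems and only adds to it in stochastic ones. Howson et al. (2021) confirmed this for optimistic model-based algorithms in tabular Markov decision processes (MDPs). They noted that the black-box argument for bandits does not carry over to RL, and they left other base algorithms open.

A basic question lies behind these results. If all we know about a problem is that some algorithm learns it from immediate feedback, how much can delay cost? This paper answers that question.

### 1.1 Related Work

Joulani et al. (2013) give two black-box reductions. The first runs about $\tau$ copies of the base algorithm and applies to every problem. The second keeps a queue for each arm of a bandit, and its additive penalty grows with the number of arms; see also Mandel et al. (2015). Mandel et al. (2016) use queues of transitions to evaluate RL algorithms offline.

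Later additive bounds rely on structure. Yang et al. (2023) convert algorithms that already work in few batches. With the algorithm of Zhang et al. (2022), this gives a tabular penalty of $\widetilde O(H^2\mathbb E[\tau])$ for horizon $H$. They also treat classes of bounded eluder dimension, and Xiong et al. (2023) limit adaptivity under a broader eluder condition. Kuang et al. (2023) study posterior sampling in linear MDPs. Schlisselberg et al. (2026) obtain dimension-free penalties for linear bandits.

Several ingredients of our proofs have precedents:

- Drafting and verifying comes from speculative decoding (Leviathan et al., 2023) and its sequence-level form (Anari et al., 2025). We combine it with unbiased likelihood estimates, as in Andrieu and Roberts (2009).
- For noiseless tests, related halving arguments appear in Hegedűs (1995). Ghuge et al. (2021) show that logarithmically many rounds suffice in that setting.
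- Running an algorithm in a reference model underlies the lower bounds of Foster et al. (2021). We also use the square-root posterior of Walker and Hjort (2001) and a variant of Hellinger subadditivity (Jayram, 2009).
- Our hard instances reward an answer that is weakly correlated with hidden bits, as does the approximate index function of Ben-David and Blais (2020).

### 1.2 Contributions

Our main result, Theorem 1, shows that delay slows learning by the factor $\min\{\tau,\sqrt{b\tau},d\}$ in the worst case. The factor $\tau$ is attained by the known reduction with copies. We introduce two meta-algorithms that attain the other two.

*Verified updating* invents a block of feedback, plays the resulting policies, and uses the real feedback to accept or reject the block. The base algorithm ends up with an exactly distributed history, and the slowdown is $\sqrt{b\tau}$.

*Restarted updating* invents entire runs. Each run either resembles a real one or reveals a constant amount of information. Its slowdown is $d$, whatever the delay.

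We then prove that the best of these three factors cannot be improved. In particular, no bound of the form $\mathrm{polylog}(K)\,R(K)+\mathrm{poly}(d,\tau,\log K)$ holds in general, even for Bernoulli bandits.

Finally, *queued updating* extends the queuing reduction to tabular MDPs. It accepts any base algorithm, including model-free methods and posterior sampling.

## 2 Preliminaries

A problem consists of a finite set of policies, a set of at most $b$ outcomes, a known return $r(\pi,o)\in[0,1]$, and a class $\mathcal M$ of at most $e^d$ models, where $d\ge1$. Playing $\pi$ in model $M$ produces an outcome with law $M(\pi)=M(\cdot\mid\pi)$. The unknown true model is $M^*\in\mathcal M$.

In an episodic MDP, fully or partially observed, the outcome is the trajectory. The initial state is fixed or drawn independently in each episode, and the total reward is scaled to $[0,1]$. In a Bernoulli bandit, the policies are the arms and $b=2$.

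Let $V(\pi)$ be the expected return in $M^*$, let $V^*=\max_\pi V(\pi)$, and call $\Delta(\pi)=V^*-V(\pi)$ the gap of $\pi$. The regret over $K$ episodes is
$$\mathfrak R_K=\sum_{k=1}^K\Delta(\pi_k).$$
Throughout, $K\ge16$ and $\lambda=\log K$. The symbol $\lesssim$ hides numerical constants only.

### 2.1 Regret Minimisation under Immediate Feedback

A *base algorithm* draws each policy from a distribution determined by the previous policies and outcomes. Write $R_M(n)$ for its expected regret in model $M$ over $\lfloor n\rfloor$ undelayed episodes.

**Assumption 1.** We have $R_M(n)\le R(n)$ for all $M\in\mathcal M$ and $n\le K$. The function $R$ is concave and non-decreasing on $[0,\infty)$, and $\min\{x,16\sqrt{\lambda x}\}\le R(x)\le x$.

We measure the effect of slowing the base algorithm by a factor $m$ through
$$\Phi(m)=m\,R(K/m).$$
This function is concave and non-decreasing, and $\Phi(cm)\le c\,\Phi(m)$ for $c\ge1$. For a square-root rate, $\Phi(m)=\sqrt m\,R(K)$.

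## 3 Delayed Feedback

The outcome of episode $k$ arrives labelled with $k$, and can be used from episode $k+\tau_k+1$ onwards.

**Assumption 2.** The delays are independent and identically distributed non-negative integers with finite mean. They are independent of the randomness of the learner and of the environment.

This assumption is in force throughout. Put
$$\bar\tau=1+\mathbb E[\tau],\qquad m_*=\min\{\bar\tau,\sqrt{b\bar\tau},d\}.$$

**Theorem 1 (The Price of Delay).**

(a) Under Assumption 1, there is an algorithm that is given $\bar\tau$ and satisfies, for every $M^*\in\mathcal M$,
$$\mathbb E[\mathfrak R_K]\lesssim\lambda^4\big(\Phi(m_*)+d\bar\tau\big).$$

(b) There is a numerical constant $C$ with the following property. Take any $R$ as in Assumption 1, any integers $b\ge2$ and $1\le\bar\tau\le K$, and any $d\ge C\lambda$. There is a problem satisfying Assumption 1 on which every algorithm facing the constant delay $\bar\tau-1$ has
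$$\max_{M^*\in\mathcal M}\mathbb E[\mathfrak R_K]\gtrsim\Phi(m_*)/\lambda.$$
Its models are MDPs with horizon two and known rewards. For $b=2$, they are Bernoulli bandits.

Since $\Phi(m_*)\ge\sqrt K$, the two bounds agree up to logarithms once $K\ge(d\bar\tau)^2$. Section 4 proves (a) and Section 5 proves (b).

### 3.1 Collecting the Missing Episodes

Our meta-algorithms request outcomes for a list of policies. We *collect* such a list in sweeps. A sweep plays each unanswered request once, in uniformly random order, and then waits until at least half of those plays have returned. The returned plays answer their requests, and the other plays are ignored. Unless stated otherwise, waiting episodes use an arbitrary policy. Schlisselberg et al. (2026) also replay missing samples.

**Lemma 1.** When a list $\pi_1,\dots,\pi_n$ is collected, the answers are independent with laws $M^*(\pi_i)$. Each request is played at most twice in expectation. The expected number of waiting episodes is at most $2\mathbb E[\tau]\log_2(2n)$.

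We also need the first reduction of Joulani et al. (2013). In each episode, it uses the first copy of the base algorithm that is not awaiting feedback, and creates a new copy if there is none.

**Lemma 2.** Under Assumption 1, this reduction has $\mathbb E[\mathfrak R_K]\lesssim\lambda\,\Phi(\bar\tau)$.

Both lemmas are proved in Appendix A.1. All our procedures are cut off after episode $K$. Gaps are non-negative, so we may bound the regret of the uncut procedure.

## 4 Meta-Algorithms for Delayed Feedback

### 4.1 Verified Updating

Suppose $b\le\bar\tau$, and set
$$n=\big\lceil\sqrt{\bar\tau/b}\,\big\rceil,\qquad\theta=\frac1{8bn},\qquad\eta=\frac1{72\lambda},\qquad\xi=\eta\sqrt\theta,\qquad w=\lceil3\lambda/\xi^2\rceil.$$

The algorithm keeps a set $\mathcal V$ of surviving models. Let $u_\pi(o)$ be a median of $M(o\mid\pi)$ over $M\in\mathcal V$. The *common* outcomes of $\pi$ are $\mathcal C_\pi=\{o:u_\pi(o)\ge\theta\}$. The *draft law* $q_\pi$ is proportional to $u_\pi$ on $\mathcal C_\pi$ and zero elsewhere. It is arbitrary if $\mathcal C_\pi$ is empty.

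**Algorithm 1 (Verified Updating).** Start with $\mathcal V=\mathcal M$ and an empty history $z$. Repeat the following block $J=\lceil K/(wn)\rceil$ times.

1. *Draft.* Continue the base algorithm from $z$ for $n$ steps. Answer each policy $\pi_i$ with an invented outcome $o_i\sim q_{\pi_i}$.
2. *Play.* Collect $w$ outcomes of every $\pi_i$, as one list. While waiting, play uniformly from $\pi_1,\dots,\pi_n$. Let $\hat p_i$ be the empirical law of the outcomes for step $i$. Call step $i$ *refuted* if $|\sqrt{\hat p_i(o)}-\sqrt{u_{\pi_i}(o)}|>\xi$ for some $o$.
3. *Scan.* Set $W=1$. For $i=1,\dots,n$, draw $o_i'\sim\hat p_i$.
   - If step $i$ is refuted, or $W>2$, or $o_i'\notin\mathcal C_{\pi_i}$, replace $o_i$ by $o_i'$, delete the later steps and end the scan.
   - Otherwise multiply $W$ by $\phi_i(o_i)$, where $\phi_i(o)=\hat p_i(o)\big/\big(\hat p_i(\mathcal C_{\pi_i})\,q_{\pi_i}(o)\big)$.
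4. *Accept.* With probability $W/4$, append the remaining steps to $z$.
5. *Eliminate.* Remove from $\mathcal V$ every $M$ with $|\sqrt{\hat p_i(o)}-\sqrt{M(o\mid\pi_i)}|>\xi$ for some drafted step $i$ and some $o$, unless this would empty $\mathcal V$.

Call a block *quiet* if no drafted step is refuted and, for the invented outcomes, every product $\prod_{i\le t}\phi_i(o_i)$ with $t\le n$ lies in $[1/2,2]$.

**Lemma 3.** At an unrefuted step, $\hat p_i(\mathcal C_{\pi_i})\ge1-1/(2n)$, and $|\phi_i-1|\le8\eta$ on $\mathcal C_{\pi_i}$. In particular, $W\le4$ always. The probability that a block has no refuted step and is not quiet is at most $2K^{-3}$.

*Proof.* See Appendix A.2. ∎

The next bound involves the regret of the base algorithm in the true model. It does not need Assumption 1.

**Theorem 2 (Verified Updating).** If $b\le\bar\tau$, then Algorithm 1 satisfies
$$\mathbb E[\mathfrak R_K]\lesssim\lambda^3\Big(\sqrt{b\bar\tau}\;R_{M^*}\big(K/\sqrt{b\bar\tau}\big)+d\bar\tau\Big).$$

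*Proof.* We have $2\sqrt{b\bar\tau}\le w\lesssim\lambda^3\sqrt{b\bar\tau}$ and $wn\lesssim\lambda^3\bar\tau$. The claim is therefore trivial if $wn>K$. Assume $wn\le K$, so that $Jn\le2K/w\le K/\sqrt{b\bar\tau}$. The $J$ blocks occupy at least $K$ episodes.

*The accepted history is exact.* Condition on the past at the start of a block. Given the policies, the real outcomes are independent of the invented ones. We may therefore generate the scanned record in the order $\pi_1,\hat p_1,o_1,\pi_2,\dots$.

If step $i$ is refuted or $W>2$, the recorded outcome has law $\hat p_i$. Otherwise, an outcome $o\notin\mathcal C_{\pi_i}$ is recorded with probability $\hat p_i(o)$, and an outcome $o\in\mathcal C_{\pi_i}$ is recorded with probability
$$\hat p_i(\mathcal C_{\pi_i})\,q_{\pi_i}(o)=\hat p_i(o)/\phi_i(o).$$
Weighting by the final $W$ thus gives the probability law in which every outcome is drawn from $\hat p_i$, with the same stopping rule. So the block is accepted with probability exactly $1/4$, and it has this law when accepted.

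Under this law, $o_i\sim M^*(\pi_i)$ given $\pi_i$ and the earlier record, because $\hat p_i$ is unbiased. Let $F(z)$ be the expected regret of an undelayed run of length $Jn$ that begins with $z$. By optional stopping, $F(z)$ is a martingale across blocks. Hence the expected total gap of the final history is at most $R_{M^*}(Jn)$.

*Few blocks are refuted.* The Chernoff bound for a binomial proportion gives
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\xi\big)\le2e^{-w\xi^2}\le2K^{-3}.$$
The true model faces at most $Jnb\le K$ such tests, so it passes all of them with probability at least $1-2K^{-2}$. On that event, a refuted step removes at least half of $\mathcal V$, by the definition of a median. This can happen in at most $\log_2|\mathcal M|\le2d$ blocks. With Lemma 3, the expected number of blocks that are not quiet is at most $2d+1$.

*Regret.* Let $G\le n$ be the total gap of a draft. Given the draft and data of a quiet block, the scan keeps all $n$ invented outcomes with probability at least $1/2$. The block is then accepted with probability at least $1/8$. Therefore
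$$\mathbb E\sum_{\text{blocks}}G\le16R_{M^*}(Jn)+n(2d+1).$$
By Lemma 1, the expected regret of a block, given its draft, is at most
$$\big(2w+2\mathbb E[\tau]\log_2(2K)/n\big)\,G\lesssim\lambda^3\sqrt{b\bar\tau}\;G.$$
Combining these bounds with $n\sqrt{b\bar\tau}\le2\bar\tau$ proves the claim. ∎

### 4.2 Restarted Updating

Verification is expensive when there are many outcomes. We now discard the invented outcomes altogether and keep only the policies that they produce.

For distributions $P$ and $Q$, write $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ and $\mathsf h^2=1-\rho$. For a distribution $\mu$ on $\mathcal M$, define the information in a list of policies as
$$I(\pi_1,\dots,\pi_t)=1-\sum_M\mu(M)\prod_{i\le t}\rho\big(M(\pi_i),M^*(\pi_i)\big).$$
This lies in $[0,1]$ and is non-decreasing in $t$. Suppose we collect the list and update $\mu$ to
$$\mu'(M)\propto\mu(M)\prod_{i\le t}\sqrt{M(o_i\mid\pi_i)}.\tag{1}$$
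Since $\mathbb E\sqrt{M(o_i\mid\pi_i)/M^*(o_i\mid\pi_i)}=\rho(M(\pi_i),M^*(\pi_i))$, we obtain
$$\mathbb E\big[1/\mu'(M^*)\big]=(1-I)/\mu(M^*).\tag{2}$$

The next lemma shows that an invented run is either realistic or informative.

**Lemma 4.** Consider any algorithm that plays a bounded number of episodes and may halt early. Let $P_M$ be the law of its history in model $M$, and let $P_\mu=\sum_M\mu(M)P_M$. If $I$ is the information in the policies it plays, then
$$\mathsf h^2(P_\mu,P_{M^*})\le3200\,\mathbb E_{P_\mu}[I].$$

*Proof.* See Appendix A.3. ∎

An unrealistic run can have large regret, so we screen each list on random subsamples before playing it in full. Let $J=\lceil12800(d+2\lambda)\rceil$, and let $n_{\max}\ge1$ be the least power of two that is at least $K/J$. For lists of length $n$, put $\beta_\alpha=8\lambda\sqrt{n/\alpha}$.

**Algorithm 2 (Restarted Updating).** Set $v=0$ and store an arbitrary list of policies. For each stage $n=1,2,4,\dots,n_{\max}$, reset $\mu$ to uniform and perform $J$ rounds as follows.

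1. *Draft.* Draw $M\sim\mu$ and simulate a fresh run of the base algorithm in $M$. Keep its policies $\pi_1,\dots,\pi_n$, and set $\ell=n$.
2. *Screen.* For $\alpha=1/n,2/n,4/n,\dots,1/2$, put each $i\le\ell$ into a new set $Z$ independently with probability $\alpha$. Collect the selected policies and compute
$$\hat D_t=tv-\alpha^{-1}\sum_{i\in Z,\,i\le t}r(\pi_i,o_i).$$
Replace $\ell$ by the largest $t\in\{0,\dots,\ell\}$ with $\hat D_t\le4R(n)+1+\beta_\alpha$.
3. *Play.* Collect $\pi_1,\dots,\pi_\ell$ and update $\mu$ by (1). If $\ell=n$ and $(\sum_ir(\pi_i,o_i)-\beta_1)/n$ exceeds $v$, make this the new $v$ and store the list.

After the last stage, play uniformly from the most recently stored list.

Let $G_t=\sum_{i\le t}\Delta(\pi_i)$. Call a round *successful* if $G_n\le4R(n)$. Let $T$ be the first $t$ with $G_t>4R(n)$, with $T=n$ in a successful round. Put $\gamma(n)=4R(n)+16\lambda\sqrt n$.

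Call a batch *accurate* if each of its estimates of $\sum_{i\le t}V(\pi_i)$, for $t\le\ell$, has error at most $\beta_\alpha$. Step 3 counts as a batch with $\alpha=1$.

**Lemma 5.** Suppose $J\le K$. All batches are accurate with probability at least $1-1/K$. As long as they are accurate, the following statements hold.

(i) We have $\ell\ge T$.

(ii) After a successful round in stage $n$, the stored list has average gap at most $\gamma(n)/n$.

(iii) If every earlier stage had a successful round, the conditional expected gaps of the batches in a round of stage $n$ sum to at most $21\gamma(n)$.

*Proof.* See Appendix A.3. ∎

**Theorem 3 (Restarted Updating).** Under Assumption 1, Algorithm 2 satisfies
$$\mathbb E[\mathfrak R_K]\lesssim\lambda^2\,\Phi(d)+\lambda^4d\,\mathbb E[\tau].$$

*Proof.* Note that $J\lesssim\lambda d$. If $J>K$, then $K=\Phi(J)\lesssim\lambda\Phi(d)$ and the claim is trivial. Assume $J\le K$.

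Fix a round and let $B$ be the event that it is unsuccessful. Apply Lemma 4 to the base algorithm halted after step $T$. This halting rule depends on $M^*$, but it is used only in the analysis. Markov's inequality gives $P_{M^*}(B)\le1/4$. By Cauchy–Schwarz on $B$ and on its complement,
$$\rho(P_\mu,P_{M^*})\le\tfrac12+\sqrt{P_\mu(B^c)}.$$
Thus either $P_\mu(B^c)\ge1/16$ or $\mathsf h^2(P_\mu,P_{M^*})\ge1/4$. In both cases,
$$\mathbb E_{P_\mu}\big[\mathbf 1_B\,(1-I(\pi_1,\dots,\pi_T))\big]\le1-\tfrac1{12800}.\tag{3}$$

Fix a stage, and let $\mu_j$ be the distribution after $j$ rounds. Set $X_j=1/\mu_j(M^*)$ if each of the first $j$ rounds was unsuccessful and ended with $\ell\ge T$. Set $X_j=0$ otherwise. Equations (2) and (3) give $\mathbb E[X_{j+1}]\le(1-1/12800)\,\mathbb E[X_j]$. Since $X_0\le e^d$ and every non-zero $X_J$ is at least one,
$$\mathbb P(X_J\ne0)\le e^{d-J/12800}\le K^{-2}.$$
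By Lemma 5, with probability at least $1-2/K$, all batches are accurate and every stage has a successful round. The complementary event contributes at most $2$ to the expected regret.

Lemmas 1 and 5 bound the remaining regret, outside waiting episodes, by
$$42J\sum_{n}\gamma(n)+K\,\frac{\gamma(n_{\max})}{n_{\max}}\lesssim\lambda J\,R(2K/J)\lesssim\lambda^2\Phi(d).$$
Here we used $\sqrt n\le R(n)$ for $n\ge1$. There are $O(J\lambda^2)$ batches, and each has $O(\lambda\mathbb E[\tau])$ waiting episodes in expectation. This gives the second term. ∎

*Proof of Theorem 1(a).* Use Lemma 2, Theorem 2 or Theorem 3, according to which term attains the minimum in $m_*$. If it is $\sqrt{b\bar\tau}$, then $b\le\bar\tau$, as Theorem 2 requires. ∎

### 4.3 Queued Updating

Consider a tabular MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state. No model class is needed here. A *transition* at a triple $x=(s,a,h)$ consists of the reward and the next state.

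The obstacle to using queues is that the learner cannot choose which triples it visits. We deal with all rarely visited triples together. If a policy meets one of them with probability $p$, then finding a real trajectory that does so takes $1/p$ plays on average. Such a trajectory is needed only with probability $p$.

**Algorithm 3 (Queued Updating).** Give each triple an empty first-in, first-out queue. Let $U$ be the set of all triples and let $L=\log(2HSAK)$. For $t=1,\dots,K$:

1. Take $\pi_t$ from the base algorithm. Simulate it by popping a transition at each triple it visits, and stop on arrival at a triple in $U$.
2. If a required queue is empty, first *restock*. Collect two trajectories for each of $\pi_1,\dots,\pi_t$ not covered by an earlier restock, and push all their transitions. If the queue is still empty, give up and play arbitrarily from then on.
3. If the simulation avoids $U$, pass its trajectory to the base algorithm.
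4. Otherwise discard the simulated trajectory and *repair*.
   - Play $\pi_t$ until one of these plays returns a trajectory that meets $U$, breaking ties by episode number. Pass that trajectory to the base algorithm.
   - Obtain a second such trajectory from new plays. *Deposit* the transition at its first triple in $U$ into that triple's queue. A triple leaves $U$ after $\lceil6L\rceil$ deposits.

Finish with a restock, so that at least $K$ real episodes are played.

**Theorem 4 (Queued Updating).** There is a numerical constant $C$ such that, for every base algorithm and every tabular MDP $M^*$, Algorithm 3 satisfies
$$\mathbb E[\mathfrak R_K]\le6R_{M^*}(K)+C\,HSA\,L^2\,\mathbb E[\tau]+1.$$

*Proof.* See Appendix A.4. ∎

### 4.4 Discussion

The table summarises the guarantees, omitting logarithmic factors.

| Meta-algorithm | Expected regret | Prior knowledge |
|---|---|---|
| Copies (Joulani et al., 2013) | $\Phi(\bar\tau)$ | None |
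| Verified updating | $\Phi(\sqrt{b\bar\tau})+d\bar\tau$ | $\mathcal M$ and $\bar\tau$ |
| Restarted updating | $\Phi(d)+d\bar\tau$ | $\mathcal M$ and $R$ |
| Queued updating | $R_{M^*}(K)+HSA\bar\tau$ | The MDP is tabular |

Theorems 2 and 4 hold model by model, so they also transfer gap-dependent and Bayesian guarantees. With returns in $[0,H]$, the delay term of Theorem 4 becomes $\widetilde O(H^2SA\,\mathbb E[\tau])$. This is the order that Howson et al. (2021) obtain for optimistic algorithms. The specialised method of Yang et al. (2023) has a smaller delay term, but it needs a base algorithm that already works in few batches.

Infinite classes can be handled by covering. Suppose a finite subclass approximates every model within total variation $K^{-2}$, uniformly over policies. The interactions with a model and with its approximation can be coupled except with probability $1/K$, and their gaps differ by at most $2K^{-2}$. Theorem 1(a) then holds with $d$ equal to the logarithm of the size of the subclass.

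## 5 Lower Bound

In this section, we prove Theorem 1(b). The learner must follow its own noisy feedback down a tree. This takes too few episodes to identify the model, and delay makes the feedback hard to follow. Set
$$a=\min\{\lfloor b/2\rfloor,\bar\tau\},\qquad n=\lceil1536K\lambda/m_*\rceil,\qquad\epsilon=8\sqrt{\lambda/n},\qquad g=\frac{R(n)}{2n}.$$
Then $K\epsilon^2\le m_*/8\le d/8$ and $\epsilon\le1/2$. Assumption 1 gives $\epsilon\le g\le1/2$. Also, $\sqrt{a\bar\tau}\ge m_*/2$.

**The models.** Outcomes are pairs $(j,y)\in\{1,\dots,a\}\times\{\pm1\}$, with return $(1+y)/2$. The policies are the nodes of a complete tree of depth $n$, in which the children of a node are indexed by the outcomes.

A labelling $\sigma$ gives a sign $\sigma(v,j)$ to each internal node $v$ and each $j$. A leaf $c=(j_1,y_1,\dots,j_n,y_n)$, with ancestors $c_0,\dots,c_{n-1}$, has score
$$s(c)=\sum_{i=1}^ny_i\,\sigma(c_{i-1},j_i).$$
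The leaf is *good* if $s(c)\ge\epsilon n/2$. Good leaves exist for every labelling.

In the model $M_\sigma$, playing any node gives a uniform $j$. Given $j$, the mean of $y$ is $\epsilon\sigma(v,j)$ at an internal node $v$, it is $2g$ at a good leaf, and it is zero at any other leaf. Good leaves are optimal, and every other gap lies in $[g/2,3g/2]$.

This is an MDP whose first action is a node and whose second state is the outcome. When $a=1$, it is a Bernoulli bandit.

**Immediate feedback.** The base algorithm starts at the root, always moves to the child named by the outcome, and repeats the leaf that it reaches. The score of this leaf is a sum of $n$ independent signs with mean $\epsilon$. By Hoeffding's inequality, the leaf fails to be good with probability at most $e^{-\epsilon^2n/8}=K^{-8}$. The expected regret after $k\le K$ episodes is therefore at most
$$2g\min\{k,n\}=R(n)\min\{k/n,1\}\le R(k).$$
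So Assumption 1 holds for any class of labellings.

**Delayed feedback.** Let $M_\sigma^-$ be $M_\sigma$ with the mean of $y$ set to zero at every leaf. The two models behave identically until a good leaf is played. The probability of ever playing one is thus the same in both.

**Lemma 6.** Let $\sigma$ be uniformly random. In $M_\sigma^-$, any algorithm facing the constant delay $\bar\tau-1$ plays a good leaf within $K$ episodes with probability at most $1/8$.

*Proof.* Let $\mathcal F_k$ be generated by the algorithm's random seed and the first $k$ outcomes, whether or not they have arrived. Given $\mathcal F_k$, the labels are independent. The mean of $\sigma(v,j)$ is $\tanh(\kappa Y)$, where $\kappa=\operatorname{artanh}\epsilon\le2\epsilon$ and $Y$ is the sum of the signs seen at $(v,j)$.

For each leaf $c$, the process $s_k(c)=\mathbb E[s(c)\mid\mathcal F_k]$ is a martingale starting at zero. Its increments have size at most $2\epsilon$. An increment is non-zero only if some ancestor $c_{i-1}$ is played and returns $j_i$. This has conditional probability at most $1/a$.

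Divide the episodes into $\lceil K/\bar\tau\rceil$ windows of at most $\bar\tau$ consecutive episodes. Because of the delay, all nodes played in a window are determined by the seed and the outcomes of earlier windows.

The increments of $s_k(c)$ in a window depend on $c$ through only two things: its deepest internal ancestor played in that window, and the child that $c$ takes there. So at the start of the window, the leaves fall into at most $2a\bar\tau+1\le3K^2$ groups with identical increments. This count includes the zero process.

For $0<t\le1$, each increment $\zeta$ satisfies $\mathbb E[e^{t\zeta/(2\epsilon)}\mid\text{past}]\le e^{t^2/a}$. Taking $t=\sqrt{a/\bar\tau}$, the largest gain over the window, which is non-negative, has expectation at most
$$2\epsilon\Big(\frac{\log(3K^2)}t+\frac{t\bar\tau}a\Big)\le6\epsilon\lambda\sqrt{\bar\tau/a}.$$
The sum of these largest gains over all windows has expectation at most $24\epsilon\lambda K/m_*\le\epsilon n/64$. By Markov's inequality, $\max_cs_K(c)\le\epsilon n/4$ with probability at least $15/16$.

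On that event, Hoeffding's inequality shows that any given leaf is good with conditional probability at most $e^{-\epsilon^2n/32}=K^{-2}$. At most $K$ leaves are played, and they are $\mathcal F_K$-measurable. The total probability is at most $1/16+1/K\le1/8$. ∎

*Proof of Theorem 1(b).* It remains to replace the set of all labellings by $N=\lfloor e^d\rfloor$ of them, chosen independently of the algorithm.

A transcript $z$ lists $K$ nodes and their outcomes. Let $\chi_\sigma(z)$ indicate that $z$ contains a good leaf. Let $L_\sigma(z)=\prod(1+\epsilon y\sigma(v,j))$, where the product runs over its plays of internal nodes. Define
$$f_\sigma(z)=\min\{L_\sigma(z),e^{d/4}\}\,\chi_\sigma(z).$$
Draw $\sigma_1,\dots,\sigma_N$ independently and uniformly. For a fixed $z$, Hoeffding's inequality shows that
$$\frac1N\sum_{i=1}^Nf_{\sigma_i}(z)\le\mathbb E_\sigma[f_\sigma(z)]+\frac18\tag{4}$$
fails with probability at most $\exp(-e^{d/2}/64)$. There are at most $(2K)^{(n+2)K}=\exp(O(K^2\lambda^2))$ transcripts. If $d\ge C\lambda$ with $C$ large enough, some choice of labellings therefore satisfies (4) for every $z$. Fix it, and let $\mathcal M=\{M_{\sigma_1},\dots,M_{\sigma_N}\}$.

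Now take any algorithm, and let $\mathbb E_0$ denote expectation when all outcomes are uniform. Its transcript in $M_\sigma^-$ has density $L_\sigma$ with respect to that law, and $\mathbb E_0[L_\sigma^2]\le(1+\epsilon^2)^K\le e^{d/8}$. Its probability of playing a good leaf in $M_\sigma$ is therefore
$$\mathbb E_0[L_\sigma\chi_\sigma]\le\mathbb E_0[f_\sigma]+e^{-d/4}\,\mathbb E_0[L_\sigma^2]\le\mathbb E_0[f_\sigma]+e^{-d/8}.$$
By (4) and Lemma 6, the average of this probability over $\sigma_1,\dots,\sigma_N$ is at most $1/8+1/8+e^{-d/8}\le1/2$. Hence some model in $\mathcal M$ has
$$\mathbb E[\mathfrak R_K]\ge\frac{gK}4=\frac{K\,R(n)}{8n}\ge\frac{K\,R(K/m_*)}{8n}\gtrsim\frac{\Phi(m_*)}\lambda.\qquad∎$$

For example, take $R(x)=\min\{x,16\sqrt{\lambda x}\}$ and $d=\bar\tau=\lceil\lambda^p\rceil$, with $p>1$ and $K$ large. Delay then multiplies the regret by at least a constant times $\bar\tau^{1/4}/\lambda$ when $b=2$, and $\bar\tau^{1/2}/\lambda$ when $b\ge\bar\tau$. Every polynomial in $d$ and $\bar\tau$ is negligible against $\sqrt K$. As $p$ is arbitrary, this rules out the additive bounds described in Section 1.2.

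## 6 Conclusion

In stochastic episodic problems, delay slows learning by the factor $\min\{\bar\tau,\sqrt{b\bar\tau},d\}$ in the worst case. Black-box reductions attain this factor, and no algorithm can improve on it by more than logarithms. Additive penalties are thus a consequence of structure. Tabular structure is enough to provide one for every base algorithm.

Several questions remain. We have not determined the best lower-order term, or the worst-case price of delay for rates below $\sqrt K$. The hard instances have exponentially many actions, and Algorithms 1 and 2 enumerate the model class. Adversarial initial states and outcome-dependent delays are also outside our setting.

## A Missing Proofs

### A.1 Collecting the Missing Episodes

*Proof of Lemma 1.* Which play answers a request depends only on the delays and the random orders. This proves the first claim.

In a sweep, the positions that fail to return depend only on the delays, and they make up at most half of all positions. Each request therefore survives a sweep with probability at most $1/2$. This proves the second claim. It also shows that there are at most $\log_2(2n)$ sweeps.

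In a sweep of $u$ plays, the wait after the last play is at most the $\lceil u/2\rceil$-th smallest of their delays. At least $u/2$ of the delays are this large, so it is at most twice their average. Its expectation is thus at most $2\mathbb E[\tau]$. ∎

*Proof of Lemma 2.* Let $S_k=\sum_{i<k}\mathbf 1\{i+\tau_i\ge k\}$. The number of copies is $N\le1+\max_{k\le K}S_k$. Each $S_k$ is a sum of independent indicators with mean at most $\mathbb E[\tau]$, so $\mathbb E[e^{S_k}]\le e^{2\mathbb E[\tau]}$. It follows that $\mathbb E[N]\le1+\lambda+2\mathbb E[\tau]\le2\lambda\bar\tau$.

Given the delays, each copy performs an undelayed run of fixed length. Concavity of $R$ and of $\Phi$ gives $\mathbb E[\mathfrak R_K]\le\mathbb E[\Phi(N)]\le2\lambda\Phi(\bar\tau)$. ∎

### A.2 Missing Proofs for Verified Updating

*Proof of Lemma 3.* Fix an unrefuted step and drop the subscripts. Every $o\notin\mathcal C$ has $\hat p(o)\le(\sqrt\theta+\xi)^2\le4\theta$. Hence $\hat p(\mathcal C)\ge1-4b\theta=1-1/(2n)$.

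On $\mathcal C$, put $x=\hat p/u$. Then $|\sqrt x-1|\le\xi/\sqrt u\le\eta$, so
$$|x-1|\le3\xi/\sqrt u\le3\eta.$$
We have $\phi=x/\mathbb E_q[x]$ with $\mathbb E_q[x]\in[3/4,5/4]$. This gives $\mathbb E_q[\phi]=1$ and $|\phi-1|\le8\eta$. The weight $W$ is multiplied only when it is at most $2$, so $W\le4$.

Next, $u(\mathcal C)=\hat p(\mathcal C)/\mathbb E_q[x]\ge2/5$. Therefore
$$\operatorname{Var}_q(\phi)\le\frac{16}9\,\mathbb E_q[(x-1)^2]\le\frac{16\,b\xi^2}{u(\mathcal C)}\le\frac{5\eta^2}n.$$

Generate the draft and the data in the order $\pi_1,\hat p_1,o_1,\pi_2,\dots$. Stop the running product of the $\phi_i(o_i)$ just before the first refuted step, or on its first exit from $[1/2,2]$. The stopped product is a martingale starting at one. Its increments are at most $16\eta$ in size, and its total conditional variance is at most $20\eta^2$. By Freedman's inequality, it exits with probability at most
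$$2\exp\Big(-\frac{1/8}{20\eta^2+8\eta/3}\Big)\le2e^{-1/(24\eta)}=2K^{-3}.\qquad∎$$

### A.3 Missing Proofs for Restarted Updating

We first prove a product form of Hellinger subadditivity.

**Lemma 7.** Let $P$ and $Q$ be laws of a finite sequence $(X_1,\dots,X_n)$, given by kernels $P_t$ and $Q_t$. Put $\rho_t=\rho\big(P_t(\cdot\mid X_{<t}),Q_t(\cdot\mid X_{<t})\big)$. Then
$$\mathsf h^2(P,Q)\le10\,\mathbb E_P\Big[1-\prod_{t=1}^n\rho_t\Big].$$

*Proof.* Let $u_t\in[0,1]$ be the value of $\mathsf h^2$ between the two laws of the continuation from $X_{\le t}$. Then $u_0=\mathsf h^2(P,Q)$ and $u_n=0$.

Condition on $X_{<t}$ under $P$, and let $Y=\sqrt{Q_t/P_t}$, evaluated at $X_t$. Then $\mathbb E[Y]=\rho_t$ and $\operatorname{Var}(Y)\le2(1-\rho_t)$. Moreover, $1-u_{t-1}=\mathbb E[Y(1-u_t)]$. Bounding the covariance by Cauchy–Schwarz gives
$$u_{t-1}\le\mathbb E[u_t]+(1-\rho_t)+\sqrt{2(1-\rho_t)\operatorname{Var}(u_t)}.$$

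The function $\psi(u)=u+u^2$ is increasing and $3$-Lipschitz on $[0,1]$, and $\mathbb E[\psi(u_t)]=\psi(\mathbb E[u_t])+\operatorname{Var}(u_t)$. Using $3\sqrt{2xy}\le y+4.5x$, we get
$$\psi(u_{t-1})\le\mathbb E[\psi(u_t)]+7.5(1-\rho_t).$$

Let $a_t=\prod_{i\le t}\rho_i$, which is determined by $X_{<t}$. Multiplying by $a_{t-1}$ and using $\psi\le2$ gives
$$a_{t-1}\psi(u_{t-1})\le\mathbb E[a_t\psi(u_t)]+9.5(a_{t-1}-a_t).$$
Taking expectations and summing over $t$ yields $u_0\le\psi(u_0)\le9.5\,\mathbb E_P[1-a_n]$. ∎

*Proof of Lemma 4.* Write $\mathbb E_*$ and $\mathbb E_\mu$ for expectation under $P_{M^*}$ and $P_\mu$. View a history as an alternating sequence of policies and outcomes, padded with blanks after halting. Policy steps and blank steps have $\rho_t=1$. Lemma 7 and the convexity of $\mathsf h^2$ give
$$\mathsf h^2(P_\mu,P_{M^*})\le10\,\mathbb E_*[I].\tag{5}$$

We must replace $\mathbb E_*$ by $\mathbb E_\mu$. Let $f=\min\{I,1/80\}$. Interrupt the algorithm as soon as it announces a policy that would take the information above $1/80$, before that policy is answered. Denote the laws of the interrupted history, including the announcement, by $\tilde P_\mu$ and $\tilde P_{M^*}$.

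The interrupted history determines $f$, and the information in its answered policies is at most $f$. Applying (5) to the interrupted algorithm gives $\mathsf h^2(\tilde P_\mu,\tilde P_{M^*})\le10\,\mathbb E_*[f]$. By the Euclidean triangle inequality,
$$\sqrt{\mathbb E_*[f]}\le\sqrt{\mathbb E_\mu[f]}+\Big(\sum_zf(z)\big(\tilde P_{M^*}(z)^{1/2}-\tilde P_\mu(z)^{1/2}\big)^2\Big)^{1/2}\le\sqrt{\mathbb E_\mu[f]}+\sqrt{\tfrac{20}{80}\,\mathbb E_*[f]}.$$
Hence $\mathbb E_*[f]\le4\,\mathbb E_\mu[f]$. Since $f\le I\le80f$, we get $\mathbb E_*[I]\le320\,\mathbb E_\mu[I]$. Substituting this into (5) proves the lemma. ∎

*Proof of Lemma 5.* Given the past, each estimate is unbiased and is a sum of at most $n$ independent terms. Each term lies in $[0,1/\alpha]$ and has variance at most $1/\alpha$. By Bernstein's inequality and $1/\alpha\le\sqrt{n/\alpha}$, the error exceeds $\beta_\alpha$ with probability at most $2K^{-4}$. Since $Jn_{\max}\le2K$, there are at most $4K^2$ estimates. A union bound proves the first claim.

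Suppose all batches so far are accurate. Then $v$ is at most the average value of the stored list, so $v\le V^*$. Also, $\hat D_t$ is within $\beta_\alpha$ of $G_t-t(V^*-v)$.

(i) We have $G_T\le4R(n)+1$, so $t=T$ passes every screening test.

(ii) A successful round has $\ell=T=n$. After it, $v\ge V^*-(G_n+2\beta_1)/n\ge V^*-\gamma(n)/n$.

(iii) Applying the last inequality to the previous stage gives $n(V^*-v)\le2\gamma(n)$. For $n=1$ this is trivial. After screening at rate $\alpha$, we thus have $G_\ell\le3\gamma(n)+2\beta_\alpha$. The next batch has rate $2\alpha$, so its conditional expected gap is
$$2\alpha G_\ell\le6\alpha\gamma(n)+32\lambda\sqrt{n\alpha}\le8\sqrt\alpha\,\gamma(n).$$
These bounds sum to at most $20\gamma(n)$. The first batch has rate $1/n$ and expected gap at most one. ∎

### A.4 Proof of the Regret Bound for Queued Updating

*The base algorithm makes an exact run.* Give each triple $x$ an infinite tape of independent transitions. Generate every transition pushed into its queue by reading the next unused entry of the tape.

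This has the correct law for restocks, by Lemma 1. A trajectory found in a repair is selected using only the delays and whether each play meets $U$. It therefore has the law of $\pi_t$ conditioned on meeting $U$. This conditioning does not affect the transition at the first triple in $U$, so deposits may also be read from the tapes. Generate the repair trajectory passed to the base algorithm, and the location of the deposit, from independent randomness.

The $i$-th pop at $x$ is the $i$-th entry of its tape. Consider the ideal process that reads these entries directly, without restocking or giving up. Its policies, its trajectories and its sets $U$ depend only on popped entries and independent randomness. Given its past, each simulation is thus a true trajectory of $\pi_t$, stopped at $U$.

Let $p_t$ be the probability that this trajectory meets $U$. When it does, it is replaced by an independent trajectory conditioned on the same event. The base algorithm therefore receives exactly distributed feedback, and $\mathbb E\sum_t\Delta(\pi_t)=R_{M^*}(K)$. Algorithm 3 follows the ideal process until it gives up.

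*There are few restocks.* Let $\Lambda_t(x)=\sum_{i\le t}\mathbb P^{\pi_i}(\text{visit }x)$. For adapted indicators $Z_i$ with conditional means $z_i$, the process $\exp\big(\kappa\sum_iZ_i-(e^\kappa-1)\sum_iz_i\big)$ is a supermartingale for every real $\kappa$.

Apply Ville's inequality with $\kappa=1/3$ to the pops of the ideal process, and with $\kappa=-1/3$ to the restocked trajectories. With probability at least $1-2HSAe^{-L}=1-1/K$, both of the following hold for all $x$ and $t$:

- The first $t$ simulations require at most $1.2\Lambda_t(x)+3L$ transitions at $x$.
- Restocks covering $\pi_1,\dots,\pi_t$ supply at least $1.7\Lambda_t(x)-3L$ transitions at $x$.

Work on this event. Suppose that simulation $t'$ finds the queue of $x\notin U$ empty, and that the latest restock covered $\pi_1,\dots,\pi_t$, with $t=0$ if there was none. The queue has also received at least $6L$ deposits. Since demand exceeds supply by at least one,
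$$1.2\,\Lambda_{t'}(x)\ge1.7\,\Lambda_t(x)+1.$$
This forces $t'>t$, so the algorithm never gives up. Since $\Lambda_t(x)\le K$, it also shows that each triple triggers $O(\lambda)$ restocks.

*Regret.* By Lemma 1, the plays made in restocks contribute at most $4R_{M^*}(K)$. The waiting episodes in the first $O(HSA\lambda)$ restocks contribute $O(HSA\lambda^2\,\mathbb E[\tau])$.

Each of the two searches in a repair ends no later than the return of its first play that meets $U$. It therefore lasts at most $1/p_t+\mathbb E[\tau]$ episodes in expectation. In the ideal process, a repair occurs at step $t$ with conditional probability $p_t$, and there are at most $HSA\lceil6L\rceil$ repairs in total. Repairs thus contribute at most
$$2R_{M^*}(K)+2HSA\lceil6L\rceil\,\mathbb E[\tau].$$

Any other episodes occur only on an event of probability at most $1/K$, and so contribute at most one. Adding these terms proves Theorem 4. ∎
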